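# A short proof of the oracle inequality for general maximum likelihood empirical Bayes estimation of heteroscedastic normal means

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short, self-contained proof of Jiang's oracle inequality for the general maximum likelihood empirical Bayes (GMLEB) estimator of heteroscedastic normal means. For a fixed prior, the square root of the likelihood ratio can be multiplied by an exponential of the realized estimation error with almost no cost in expectation. One union bound then gives the oracle inequality. No Hellinger convergence rate, regularized Bayes rule, Gaussian isoperimetric inequality or recursion over higher derivatives is needed. The proof keeps the original assumptions and saves a factor $\sqrt{\log n}$ in the conclusion.

**MSC subject classifications:** 62C12, 62G05, 62G20.

**Keywords and phrases:** Empirical Bayes, generalized MLE, oracle inequality, three-lines theorem.

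## 1. Introduction

Let $\theta_1,\dots,\theta_n$ be independent draws from an unknown distribution $G_n^*$, and suppose that we observe

$$X_i=\theta_i+\sigma_iZ_i,\qquad i=1,\dots,n. \tag{1.1}$$

The $Z_i$ are independent $N(0,1)$ variables, independent of the means, and the known scales satisfy $0<\sigma_l\le\sigma_i\le\sigma_u$. Let $\varphi_\sigma$ be the $N(0,\sigma^2)$ density. A prior $G$ has marginal density, score and Bayes rule

$$f_{G,\sigma}(x)=\int\varphi_\sigma(x-u)\,dG(u),\qquad s_{G,\sigma}=\frac{f'_{G,\sigma}}{f_{G,\sigma}},\qquad t_G^*(x,\sigma)=x+\sigma^2s_{G,\sigma}(x). \tag{1.2}$$

The goal of empirical Bayes [9] is to approach the Bayes risk

$$R_n^*(G_n^*)=\frac1n\sum_{i=1}^n\mathbb E\big(t^*_{G_n^*}(X_i,\sigma_i)-\theta_i\big)^2$$

without knowing $G_n^*$. The GMLEB does so by using the generalized maximum likelihood estimator (MLE) [8] as the prior in (1.2).

Extending the homoscedastic theory of Jiang and Zhang [7], Jiang [6, Theorem 1] proved an oracle inequality for the GMLEB when $G_n^*$ has a finite moment of some positive order. His proof first establishes a large deviation inequality for the MLE in Hellinger distance. It then covers the regularized Bayes rules of a Hellinger ball by a second net, and compares their losses with their risks by Gaussian isoperimetry. The risks are bounded by results from [7] and [13], the main one resting on a recursion over derivatives of increasing order. The multivariate theory of Saha and Guntuboyina [10] and of Soloff, Guntuboyina and Sen [11] follows the same plan. Like them, we work with the squared distance to the oracle rule.

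Chen and Wu [3] recently replaced the recursion by Bernstein inequalities for polynomials, when the priors have compact support or exponential tails. For a sub-Gaussian prior and equal variances they obtain regret $O((\log n)^3(\log\log n)^2/n)$ at a fresh observation. This rate is sharper than ours. However, it covers neither priors with only a finite moment nor estimation at the observations used to fit the prior, and Jiang's theorem involves both.

Our proof makes three changes to the plan of [6, 7].

1. We put the realized estimation error inside the expectation of the root likelihood ratio. This replaces the Hellinger rate, the second net and the isoperimetric argument.
2. We replace the recursion by the three-lines theorem, which requires no tail condition on the priors.
3. We handle outlying observations by giving a competing prior an atom at each of them. This replaces the moment bounds for their likelihood ratios.

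Several ingredients are borrowed. Union bounds for root likelihood ratios are classical [1, 12, 15]. The pointwise score bound, the single-atom case of Lemma 3 and the reduction to a weighted norm of a derivative come from [6, 7]. Viewing that norm through a Bernstein inequality is due to [3], and our proof of Lemma 2 adapts the classical argument for entire functions of exponential type [2]. The entropy bound uses polynomial approximation of the normal kernel, as in [4, 14]. Han, Martínez León and Qian [5] also compare the MLE with perturbed priors, to obtain local Hellinger bounds. Apart from textbook facts, everything we use is proved below.

Section 2 states the oracle inequality. Section 3 proves the exponential inequality behind it. Section 4 gives a likelihood comparison and an entropy bound, and Section 5 completes the proof.

## 2. Main results

As in [6], $\widehat G_n$ is any estimator satisfying

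$$\prod_{i=1}^nf_{\widehat G_n,\sigma_i}(X_i)\ge q_n\sup_G\prod_{i=1}^nf_{G,\sigma_i}(X_i),\qquad q_n=(e\sqrt{2\pi}/n^2)\wedge1, \tag{2.1}$$

where $G$ ranges over all distributions on $\mathbb R$. We use only that $q_n\ge n^{-2}$. The GMLEB is $\hat\theta_i=t^*_{\widehat G_n}(X_i,\sigma_i)$.

### 2.1. The oracle inequality

For $p>0$, put $\mu_p=\{\int|u|^p\,dG_n^*(u)\}^{1/p}$ and

$$\varepsilon_n=\max\Big\{\sqrt{2\log n},\ \big(n^{1/p}\sqrt{\log n}\,\mu_p\big)^{p/(2+2p)}\Big\}\sqrt{\frac{\log n}{n}}. \tag{2.2}$$

**Theorem 1.** *Assume (1.1) and (2.1). There is a constant $M_0$, depending only on $\sigma_l$ and $\sigma_u$, such that for all $n\ge2$, $p>0$ and $G_n^*$,*

$$\frac1n\mathbb E\sum_{i=1}^n(\hat\theta_i-\theta_i)^2-R_n^*(G_n^*)\le M_0^2\,\varepsilon_n^2(\log n)^2. \tag{2.3}$$

*In particular,*

$$\Big\{\frac1n\mathbb E\sum_{i=1}^n(\hat\theta_i-\theta_i)^2\Big\}^{1/2}-\big\{R_n^*(G_n^*)\big\}^{1/2}\le M_0\,\varepsilon_n\log n. \tag{2.4}$$

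Theorem 1 of [6] is (2.4) with $(\log n)^{3/2}$ in place of $\log n$, for $\log n>1/p$. Its constant is called universal with the variance bounds held fixed. Dependence on these bounds is unavoidable, as one sees by rescaling the problem with $G_n^*=\delta_0$.

The idea of the proof is that a fixed prior is very unlikely to have both a high likelihood and a Bayes rule that is far from the oracle at the observed points (Theorem 2). An entropy bound (Lemma 4) makes this uniform over priors. Since $\widehat G_n$ has a high likelihood even after outliers are deleted (Lemma 3), its Bayes rule must be close to the oracle.

### 2.2. A consequence

Suppose that $G_n^*$ is supported in $[-b_n,b_n]$ with $b_n=O(\sqrt{\log n})$. Letting $p\to\infty$ in (2.3) bounds the regret by $O((\log n)^4/n)$. Hence the ratio of the GMLEB risk to the Bayes risk tends to one whenever $nR_n^*(G_n^*)/(\log n)^4\to\infty$. Theorem 2 of [6] assumes this with the fifth power.

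## 3. An exponential inequality for a fixed prior

Dividing the data by $\sigma_l$ preserves (2.1), divides the risks by $\sigma_l^2$, and multiplies $\varepsilon_n$ by at most $1\vee\sigma_l^{-1/2}$. We therefore assume from now on that all scales lie in $[1,\kappa]$, where $\kappa=\sigma_u/\sigma_l$. The letter $C$ denotes constants depending only on $\kappa$. Set

$$K=\lceil2\log(14\kappa n^3)\rceil,\qquad \rho=e^{-K/2}. \tag{3.1}$$

Then $10\le K\le C\log n$ and $\rho\le1/(14\kappa n^3)$.

**Lemma 1.** *Let $f=f_{G,\sigma}$ and $s=f'/f$. Then*

$$|s|\le\sqrt K\ \text{ on }\{f\ge\rho\},\qquad |f'|\le\sqrt K(f+\rho)\ \text{ on }\mathbb R,\qquad \int e^{s^2/4}f\le\sqrt2.$$

*Proof of Lemma 1.* Let $X=\theta+\sigma Z$ with independent $\theta\sim G$ and $Z\sim N(0,1)$. Since $s(x)=-\mathbb E[Z\mid X=x]/\sigma$ and $\sigma\ge1$, Jensen's inequality gives $\mathbb Ee^{s^2(X)/4}\le\mathbb Ee^{Z^2/4}=\sqrt2$ and

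$$e^{s^2(x)/2}\le\mathbb E\big[e^{Z^2/2}\mid X=x\big]=\frac1{\sqrt{2\pi}\,\sigma f(x)}\le\frac1{f(x)}.$$

Thus $s^2\le K+2\log(\rho/f)$. This gives the first claim, and also $(f')^2\le Kf^2+2\rho f\le K(f+\rho)^2$. ∎

For the rest of this section, $f=f_{G,\sigma}$ and $g=f_{H,\sigma}$ are two mixtures with the same scale, and

$$h=g-f,\qquad w=f+g+2\rho,\qquad \|v\|^2=\int\frac{|v|^2}{w}.$$

**Lemma 2.** $\ \|h'\|\le11K\,(\|h\|\vee\rho)$.

*Proof of Lemma 2.* By Lemma 1, $\log w$ is $\sqrt K$-Lipschitz. Real translations therefore satisfy

$$\|v(\cdot+\xi)\|\le e^{\sqrt K|\xi|/2}\|v\|\le2e^{K\xi^2}\|v\|. \tag{3.2}$$

Since $|\varphi_\sigma(x+\mathrm iy)|\le e^{y^2/2}\varphi_\sigma(x)$, the function $h$ is entire, and imaginary translations satisfy

$$\|h(\cdot+\mathrm iy)\|\le e^{y^2/2}\|f+g\|\le\sqrt2\,e^{y^2/2}. \tag{3.3}$$

Fix a continuous, compactly supported $v$ with $\|v\|\le1$, and consider the entire function

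$$F(z)=e^{-Kz^2}\int\frac{h(x+z)v(x)}{w(x)}\,dx.$$

The Cauchy–Schwarz inequality and (3.2) give $|F(\xi+\mathrm iy)|\le2e^{Ky^2}\|h(\cdot+\mathrm iy)\|$. Put $\delta=\|h\|\vee\rho$. Then $|F|\le2\delta$ on the real line. By (3.3) and $\delta\ge e^{-K/2}$, we also have $|F|\le2e^{K+1}\le2\delta e^{2K}$ throughout the strip $|y|\le1$.

The three-lines theorem states that $\log\sup_\xi|F(\xi+\mathrm iy)|$ is convex in $y$ on a strip where $F$ is analytic and bounded. Hence

$$|F(\xi+\mathrm iy)|\le2\delta e^{2K|y|},\qquad |y|\le1.$$

Cauchy's estimate on the circle $|z|=1/(2K)$ now yields

$$\Big|\int\frac{h'v}{w}\Big|=|F'(0)|\le4eK\delta\le11K\delta.$$

Take the supremum over $v$. ∎

**Theorem 2.** *Let $\lambda=(100K)^{-2}$ and $D=(g'/g-f'/f)^2\,I\{f\wedge g\ge\rho\}$. Then*

$$\int\sqrt{fg}\;e^{\lambda D}\le1+\rho. \tag{3.4}$$

*Proof of Theorem 2.* We have the identity

$$(f+g)\Big(\frac{g'}g-\frac{f'}f\Big)=2h'-\Big(\frac{f'}f+\frac{g'}g\Big)h.$$

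On $\{f\wedge g\ge\rho\}$, both scores are bounded by $\sqrt K$ and $w\le2(f+g)$. So $D\le4K$ and

$$D\sqrt{fg}\le\frac{D(f+g)}2\le\frac{8\{(h')^2+Kh^2\}}{w}.$$

By Lemma 2, $\int D\sqrt{fg}\le1000K^2(\|h\|^2+\rho^2)$. On the other hand,

$$\int\sqrt{fg}=1-\frac12\int\frac{h^2}{(\sqrt f+\sqrt g)^2}\le1-\frac{\|h\|^2}4.$$

Since $\lambda D\le1$, we have $e^{\lambda D}\le1+2\lambda D$. The left side of (3.4) is therefore at most

$$1-\frac{\|h\|^2}4+\frac{\|h\|^2+\rho^2}5\le1+\rho.\qquad ∎$$

## 4. Two further elements of the proof

Both results in this section are deterministic.

### 4.1. The likelihood after deleting observations

**Lemma 3.** *Under (2.1), $f_{\widehat G_n,\sigma_i}(X_i)\ge2\rho$ for every $i$. Moreover, for every $B\subseteq\{1,\dots,n\}$,*

$$\prod_{i\notin B}\frac{f_{\widehat G_n,\sigma_i}(X_i)}{f_{G_n^*,\sigma_i}(X_i)}\ge n^{-2}(en)^{-|B|}. \tag{4.1}$$

*Proof of Lemma 3.* Write $\ell_i(G)=\sqrt{2\pi}\,\sigma_if_{G,\sigma_i}(X_i)\in(0,1]$ and $b=|B|$. Given any $G$, use (2.1) with the competitor

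$$(1-b/n)\,G+n^{-1}\sum_{i\in B}\delta_{X_i}.$$

Its value of $\ell_i$ is at least $1/n$ for $i\in B$, and at least $(1-b/n)\ell_i(G)$ otherwise. Since $(1-b/n)^{n-b}\ge e^{-b}$, with $0^0=1$,

$$\prod_{i=1}^n\ell_i(\widehat G_n)\ge n^{-2}(en)^{-b}\prod_{i\notin B}\ell_i(G).$$

Taking $G=G_n^*$ and using $\ell_i(\widehat G_n)\le1$ on $B$ gives (4.1). Taking $G=\widehat G_n$ and $B=\{i\}$ gives $\ell_i(\widehat G_n)\ge1/(en^3)$. This implies the first claim because $e\sqrt{2\pi}<7$. ∎

### 4.2. An entropy bound for mixtures and their derivatives

**Lemma 4.** *Let $M\ge\kappa\sqrt K$. There is a finite set $\mathscr H$ of distributions, with $\log|\mathscr H|\le135MK^{3/2}$, such that every distribution $G$ admits an $H\in\mathscr H$ with*

$$\big|f^{(k)}_{G,\sigma_i}(x)-f^{(k)}_{H,\sigma_i}(x)\big|\le\rho^2\qquad\text{for all } i\le n,\ k\in\{0,1\},\ |x|\le M. \tag{4.2}$$

*Proof of Lemma 4.* We work in the space of bounded functions of the triple $(i,k,x)$ in (4.2), with the supremum norm. Let $\psi(u)$ be the element with coordinates $\varphi^{(k)}_{\sigma_i}(x-u)$. We must cover the set of all $\int\psi\,dG$. From $1\vee r\le e^{r^2/4}$ we get

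$$\big|\varphi_{\sigma_i}^{(k)}(\xi+\mathrm iy)\big|\le\tfrac12\exp\{y^2-\xi^2/(4\kappa^2)\},\qquad k=0,1. \tag{4.3}$$

Partition $[-4M,4M]$ into at most $5M/\sqrt K$ intervals of length at most $2\sqrt K$. On each interval, let $Q(u)$ be the sum of the first $9K$ terms of the Taylor series of $\psi$ about the midpoint. By (4.3) and Cauchy's estimate with radius $2\sqrt K$, the term of degree $j$ has norm at most $e^{4K}2^{-j-1}$ on the interval. Hence

$$\|\psi(u)-Q(u)\|_\infty\le e^{4K}2^{-9K}\le\rho^4.$$

For $|u|>4M$, put $Q(u)=0$. The error is again at most $\rho^4$, by (4.3) and $|x-u|\ge3\kappa\sqrt K$.

All the vectors $\int Q\,dG$ lie in the unit ball of the span of the Taylor coefficients, a space of dimension $d\le45M\sqrt K$. By comparison of volumes, a maximal $\rho^4$-separated set of these vectors has at most $(3/\rho^4)^d\le e^{3Kd}$ elements. Form $\mathscr H$ by choosing one distribution for each element. The total approximation error is at most $3\rho^4\le\rho^2$. ∎

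## 5. Proof of the oracle inequality

*Proof of Theorem 1.* We may assume $\mu_p<\infty$. Write $f_i,s_i$ for the values of $f_{G_n^*,\sigma_i},s_{G_n^*,\sigma_i}$ at $X_i$. Define $\hat f_i,\hat s_i$ and $f_{H,i},s_{H,i}$ in the same way for $\widehat G_n$ and for a prior $H$. Lemmas 1 and 3 give $\hat f_i\ge2\rho$ and $|\hat s_i|\le\sqrt K$.

The square-integrable variable $\theta_i-X_i$ has conditional mean $\sigma_i^2s_i$ given all the data, while $\hat\theta_i-X_i=\sigma_i^2\hat s_i$. By orthogonality,

$$\mathbb E\sum_{i=1}^n(\hat\theta_i-\theta_i)^2-nR_n^*(G_n^*)=\mathbb E\sum_{i=1}^n\sigma_i^4(\hat s_i-s_i)^2. \tag{5.1}$$

**Step 1: Outliers.** Put

$$T=\big(n^{1/p}\sqrt{\log n}\,\mu_p\big)^{p/(1+p)},\qquad m=\frac T{\sqrt{\log n}},\qquad M=m+\kappa\sqrt K,$$

and let $B=\{i:|X_i|>M\text{ or }f_i<\rho\}$. Markov's inequality gives $n\mathbb P\{|\theta_i|>m\}\le T$; when $\mu_p=0$ both sides vanish. Also $\mathbb P\{|Z_i|>\sqrt K\}\le2\rho$ and $\mathbb P\{|X_i|\le M,\ f_i<\rho\}\le2M\rho$. Therefore

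$$\mathbb E|B|\le T+2n\rho(1+M)\le T+M. \tag{5.2}$$

The inequality $y\le4e^{y/4}$ at $y=s_i^2-2K$ gives $s_i^2\le2K+4\rho e^{s_i^2/4}$. By Lemma 1,

$$\mathbb E\sum_{i\in B}(\hat s_i-s_i)^2\le6K\,\mathbb E|B|+8\sqrt2\,n\rho\le6K\,\mathbb E|B|+1. \tag{5.3}$$

**Step 2: The union bound.** Take the nonrandom set $\mathscr H$ of Lemma 4. For $H\in\mathscr H$, define

$$W_H=\prod_{i\notin B}\Big(\frac{f_{H,i}}{f_i}\Big)^{1/2}\exp\big\{\lambda(s_{H,i}-s_i)^2I\{f_{H,i}\ge\rho\}\big\}.$$

Whether $i\in B$ depends only on $X_i$. So $W_H$ is a product of $n$ independent factors, the $i$th being $1$ when $i\in B$. By Theorem 2, the $i$th factor has mean at most $1+\rho+\mathbb P\{i\in B\}$. Thus $\mathbb EW_H\le\exp(1+\mathbb E|B|)$, and Jensen's inequality gives

$$\mathbb E\max_{H\in\mathscr H}\log W_H\le\log\sum_{H\in\mathscr H}\mathbb EW_H\le\log|\mathscr H|+1+\mathbb E|B|. \tag{5.4}$$

**Step 3: The fitted prior.** For each sample, choose $H\in\mathscr H$ satisfying (4.2) with $G=\widehat G_n$. For $i\notin B$ we have $f_{H,i}\ge\hat f_i-\rho^2\ge e^{-\rho}\hat f_i\ge\rho$, and

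$$|s_{H,i}-\hat s_i|=\frac{\big|(f'_{H,\sigma_i}-f'_{\widehat G_n,\sigma_i})(X_i)-\hat s_i(f_{H,i}-\hat f_i)\big|}{f_{H,i}}\le2\sqrt K\rho.$$

By (4.1),

$$\sum_{i\notin B}\log\frac{f_{H,i}}{f_i}\ge-n\rho-2\log n-|B|\log(en)\ge-2K(1+|B|).$$

It follows that

$$\sum_{i\notin B}(\hat s_i-s_i)^2\le2\sum_{i\notin B}(s_{H,i}-s_i)^2+8Kn\rho^2\le\frac2\lambda\big\{\log W_H+K(1+|B|)\big\}+K.$$

Bound $\log W_H$ by its maximum over $\mathscr H$, take expectations using (5.4), and add (5.3). With Lemma 4 and (5.2), this gives

$$\begin{aligned}
\mathbb E\sum_{i=1}^n(\hat s_i-s_i)^2&\le CK^2\big\{\log|\mathscr H|+K(1+\mathbb E|B|)\big\}\\
&\le CK^3(M\sqrt K+T)\\
&\le C(\log n)^3(\log n+T).
\end{aligned}$$

Since $n\varepsilon_n^2=\max\{2\log n,T\}\log n$, inserting this in (5.1) proves (2.3). Inequality (2.4) follows from $\sqrt{a+b}\le\sqrt a+\sqrt b$. ∎
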